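\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
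\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}

\title{A Simple Proof of the SQ Lower Bound\\ for Learning Mixtures of Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of learning a uniform mixture of $r$ linear classifiers on $\R^n$ with Gaussian covariates and $\Delta$-separated directions. Diakonikolas, Kane and Sun showed that Statistical Query (SQ) algorithms for this problem have complexity $n^{\poly(1/\Delta)\log r}$. Their proof builds a spherical design by topological degree theory and estimates on the derivatives of polynomials on the sphere. We give a short elementary proof. Our design is an orbit of a cyclic group with random frequencies. Its odd moments vanish because they are sums of roots of unity, and both this property and its separation follow from one count of integer points in an $\ell_1$-ball. The only outside results that we use are Hoeffding's inequality and the arcsine formula for two halfspaces. The proof gives the somewhat stronger bound $n^{\Omega(\Delta^{-1/2}\log r)}$.
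\end{abstract}

\section{Introduction}\label{sec:intro}

Many latent variable models can be learned from few samples, and yet appear to be hard to learn efficiently. This paper concerns one such model, the mixture of {\em linear classifiers}~\cite{SIM14,CDV22}. A uniform $r$-mixture is specified by unit vectors $\bv_1,\ldots,\bv_r\in\R^n$, called its directions. To generate an example $(\bx,y)$, one draws $\bx\sim\cN(0,\mathbf{I}_n)$ and an independent uniform index $j\in[r]$, and sets $y=\sgn\langle\bv_j,\bx\rangle$. The learner must approximate the law of $(\bx,y)$ in total variation distance. We call the directions {\em $\Delta$-separated} if $\|\bv_i-\bv_j\|_2\ge\Delta$ and $\|\bv_i+\bv_j\|_2\ge\Delta$ for all $i\ne j$.

When computation is free, $\poly(n,r,1/\eps)$ samples are enough to achieve error $\eps$. The algorithms of Chen, De and Vijayaraghavan~\cite{CDV22} need far more: for $\Delta$-separated uniform mixtures and moderate accuracy, their complexity is $\min\{n^{O(\log(r)/\Delta^2)},(n/\Delta)^{O(r)}\}$. Diakonikolas, Kane and Sun~\cite{DKS23} explained this gap by proving a lower bound of $n^{\poly(1/\Delta)\log r}$ in the Statistical Query (SQ) model~\cite{Kea98}. Theirs is the only proof that we know of. Most of it is spent on making the mixing weights equal, which is done by a topological argument.
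\begin{center}
{\em Can hard uniform mixtures be obtained by elementary means?}
\end{center}
We show that they can, and we derive the lower bound from first principles.

\subsection{Our Results}\label{ssec:results}

\paragraph{Basics on SQ Model}
An SQ algorithm sees its input distribution only through the following oracle.

\begin{definition}[$\mathrm{STAT}$ Oracle]\label{def:stat}
Let $D$ be a distribution on $\R^n\times\{\pm1\}$. Given a measurable $f:\R^n\times\{\pm1\}\to[-1,1]$ and a {\em tolerance} $\tau>0$, the oracle may return any number within $\tau$ of $\E_D[f]$. An {\em SQ algorithm} queries this oracle adaptively, and may be randomized. It {\em learns $D$ within error $\eps$} if, against every valid oracle, it outputs a distribution $\widehat D$ with $\dtv(\widehat D,D)\le\eps$ with probability at least $2/3$.
\end{definition}

We prove the main theorem of~\cite{DKS23} in the following form.

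\begin{theorem}[Main Result: SQ Lower Bound for Uniform Mixtures]\label{thm:main}
Let $r\ge2$, $r^{-1/10}\le\Delta<1$, $\eps\le1/(8r)$ and $K=\Delta^{-1/2}\log r$. Fix a constant $0<\alpha<1$. Let $n$ be at least a sufficiently large constant, with $n^{1-\alpha}\ge K\log r$. If an SQ algorithm learns, within error $\eps$, every uniform $r$-mixture of linear classifiers on $\R^n$ with $(\Delta/256)$-separated directions, then it makes a query of tolerance $n^{-\Omega(K)}$ or it makes $2^{n^{\Omega(1)}}$ queries.

The same holds if $K$ is replaced throughout by any number between $\log r$ and $\Delta^{-1/2}\log r$. All constants depend only on $\alpha$.
\end{theorem}

Theorem~1.2 of~\cite{DKS23} has the same range of $\Delta$ and the same separation $\Omega(\Delta)$. It requires the smaller error $\eps\le c\Delta/r$, and the exponent $\poly(1/\Delta)\log r$ produced by its proof is about $\Delta^{-1/10}\log r/\log(1/\Delta)$.

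\begin{remark}\label{rem:dimension}
The statement in~\cite{DKS23} leaves the size of $n$ implicit. Its proof invokes a generic bound from~\cite{DKPZ21}, which needs $\log r/\log(1/\Delta)=O(n^a)$ for some $a<1/2$. For constant $\Delta$ this is our assumption on $n$. For small $\Delta$, one must also assume that $n$ is large relative to the exponent, since the conclusion is false otherwise (Appendix~\ref{app:necessary}). Our directions also meet the hypotheses of the generic bound, so they can be used wherever the original argument applies (Appendix~\ref{app:generic}). The proof of Theorem~\ref{thm:main} does not depend on the appendix.
\end{remark}

As in~\cite{DKS23}, the directions of the hard mixture form a design for odd polynomials.

\begin{definition}[Odd Design]\label{def:design}
Let $k>0$ be real. Unit vectors $\bv_1,\ldots,\bv_r\in\R^m$ form an {\em odd $k$-design} if $\sum_{j=1}^rp(\bv_j)=0$ for every odd polynomial $p$ of degree at most $k$.
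\end{definition}

For odd integers $k$, this is what~\cite{DKS23} calls a spherical $k$-design. The classical notion~\cite{DGS77} constrains even polynomials as well. Our designs are given by a formula, in which we identify $\mathbb{C}^d$ with $\R^{2d}$.

\begin{theorem}[Separated Designs from Cyclic Orbits]\label{thm:design}
Let $d\ge10$ be an integer, let $k\ge d/16$, and let $r\ge2k(32k/d)^d$ be an odd integer. Put $\omega=e^{2\pi\mathrm{i}/r}$ and draw $\ba=(a_1,\ldots,a_d)$ uniformly from $\Z_r^d$. With probability at least $1/5$, the vectors
\begin{equation}\label{eq:orbit}
\bv_j=\frac{1}{\sqrt d}\left(\omega^{ja_1},\ldots,\omega^{ja_d}\right)\in\Sph^{2d-1},\qquad j\in\Z_r,
\end{equation}
form an odd $k$-design and are $(r^{-1/d}/32)$-separated.
\end{theorem}

\subsection{Technical Overview}\label{ssec:techniques}

We keep the outline of~\cite{DKS23}, which goes back to~\cite{DKS17,DKKZ20,DKPZ21}: find a separated odd design in low dimension, hide it in $\R^n$, and check that the resulting mixture is far from random labels. Each of the three steps becomes simpler.

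The main difference is in the design. In~\cite{DKS23}, independent random points are moved along the gradient of a polynomial, and the topological method of Bondarenko, Radchenko and Viazovska~\cite{BRV13} shows that some such motion yields a design. This requires a spectral analysis of the Laplacian, bounds on derivatives of every order, and uniform concentration over a space of polynomials. (Separated designs are also constructed in~\cite{BRV15}, but with constants that depend on the dimension and without a bound on $\|\bv_i+\bv_j\|_2$.) Our observation is that an odd design need not resemble the whole sphere. Odd polynomials also average to zero over the torus $\{\bz\in\mathbb{C}^d:|z_1|=\cdots=|z_d|=d^{-1/2}\}$, and a torus has cyclic subgroups of every order, on which cancellation is exact and weights are automatically equal. For the orbit~\eqref{eq:orbit}, a low moment can survive only if $\ba$ satisfies a short integer relation modulo $r$. Two points can be close only if some multiple of $\ba$ is short modulo $r$. A union bound over short integer vectors rules out both events.

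These orbits are classical. For $d=1$ they are regular polygons, the planar example in~\cite{DKS23} (see also~\cite{DKKZ20}). The closest earlier work is that of Bajnok~\cite{Baj98,Baj00}, who used~\eqref{eq:orbit}, with frequencies having no short relation, to build classical designs of strength at most three. The same point sets are known as cyclic group codes~\cite{BE76} and, in numerical integration, as rank-one lattice rules, where averaging over $\ba$ goes back to Korobov~\cite{Kor59}. Dick et al.~\cite{DGLPS25} use such averaging to get separation and low discrepancy together, with dimension-dependent constants. The separation of a random orbit is also akin to the expansion of a random Cayley graph~\cite{AR94}. What we add is a simultaneous bound on strength and separation, with absolute constants and for composite as well as prime $r$, and its use in the lower bound.

To hide the design, we replace $\bv_j$ by $\bu\otimes\bv_j$, where $\bu$ is a random normalized sign vector. Inner products between two hidden copies are then the original inner products times one small scalar. The Taylor series of $\arcsin$ bounds the correlation of the two mixtures in a line, with no Hermite analysis or random matrices. We finish with the standard pairwise correlation argument of~\cite{BFJKMR94,FGRVX17}, which we prove in the form we need.

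Finally, the distance from random labels comes from parity: a sum of an odd number of signs is never zero. This replaces the geometric estimate of~\cite{DKS23} and removes the factor $\Delta$ from the error.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
We write $[r]=\{1,\ldots,r\}$ and $\Z_r=\Z/r\Z$. The unit sphere of $\R^m$ is $\Sph^{m-1}$, and $\cN_m$ is the standard Gaussian distribution on $\R^m$. Logarithms are natural, and $\sgn(0)=1$. For functions on $\R^n$, an expectation without subscript is over $\cN_n$. The tensor product $\bu\otimes\bv\in\R^{Nm}$ of $\bu\in\R^N$ and $\bv\in\R^m$ satisfies $\langle\bu\otimes\bv,\bu'\otimes\bv'\rangle=\langle\bu,\bu'\rangle\langle\bv,\bv'\rangle$. We let $Q_N=\{\pm1/\sqrt N\}^N\subseteq\Sph^{N-1}$.

\paragraph{Probabilistic Facts}
We use two textbook facts.

\begin{fact}[Hoeffding's inequality]\label{fact:hoeffding}
If $\bu\in Q_N$ is fixed and $\bw\in Q_N$ is uniform, then $\pr[|\langle\bu,\bw\rangle|>\rho]\le2e^{-N\rho^2/2}$ for every $\rho>0$.
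\end{fact}

\begin{fact}[Sheppard's formula]\label{fact:arcsin}
For unit vectors $\bv,\bv'\in\R^n$,
\[
\E\left[\sgn\langle\bv,\bx\rangle\,\sgn\langle\bv',\bx\rangle\right]=\frac2\pi\arcsin\langle\bv,\bv'\rangle=\sum_{t\text{ odd}}\gamma_t\langle\bv,\bv'\rangle^t,
\]
where the Taylor coefficients $\gamma_t$ of $\frac2\pi\arcsin$ are non-negative and sum to $1$.
\end{fact}

\section{SQ Lower Bounds from Odd Designs}\label{sec:SQ}

Throughout this section, $\bv_1,\ldots,\bv_r\in\Sph^{m-1}$ is an odd $k$-design such that
\begin{equation}\label{eq:signal}
\E_{\bz\sim\cN_m}\Big|\sum_{j=1}^r\sgn\langle\bv_j,\bz\rangle\Big|\ge1 .
\end{equation}
Let $N=\lfloor n/m\rfloor\ge1$, and regard $\R^{Nm}$ as a coordinate subspace of $\R^n$.

\begin{definition}[Hard Family]\label{def:family}
For $\bu\in Q_N$, let $D_\bu$ be the uniform mixture with directions $\bu\otimes\bv_1,\ldots,\bu\otimes\bv_r$, and let
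\[
g_\bu(\bx)=\E_{D_\bu}[y\mid\bx]=\frac1r\sum_{j=1}^r\sgn\langle\bu\otimes\bv_j,\bx\rangle .
\]
Let $D_0$ be the law of $(\bx,y)$ when $\bx\sim\cN_n$ and $y$ is an independent uniform sign.
\end{definition}

The map $\bv\mapsto\bu\otimes\bv$ is a linear isometry. Hence it preserves separation, and~\eqref{eq:signal} gives $\E|g_\bu|\ge1/r$. Fix $0<\rho<1$ and set
\[
\tau=\sqrt{2\rho^k},\qquad\eta=4\rho^{-k}e^{-N\rho^2/2}.
\]

\begin{proposition}\label{prop:SQ}
Suppose that $\tau<1/(2r)$. If an SQ algorithm learns every $D_\bu$ within error $1/(8r)$ using at most $q$ queries, each of tolerance at least $\tau$, then $(q+1)\eta\ge2/3$.
\end{proposition}

The proof rests on the fact that a bounded function correlates with few of the $g_\bu$.

\begin{lemma}\label{lem:query}
For every measurable $h:\R^n\to[-1,1]$, at most an $\eta$ fraction of $\bu\in Q_N$ satisfy $|\E[hg_\bu]|>\tau$.
\end{lemma}

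\begin{proof}
For $\bu,\bw\in Q_N$, Fact~\ref{fact:arcsin} gives
\[
\E[g_\bu g_\bw]=\sum_{t\text{ odd}}\gamma_t\langle\bu,\bw\rangle^t\cdot\frac1{r^2}\sum_{i,j}\langle\bv_i,\bv_j\rangle^t\le|\langle\bu,\bw\rangle|^k .
\]
Indeed, the average over $i,j$ is zero for odd $t\le k$ by the design property, and it lies in $[-1,1]$ for all $t$.

Suppose that $A=\{\bu:\E[hg_\bu]>\tau\}$ has density $\mu>0$ in $Q_N$, and let $\bar g$ be the average of $g_\bu$ over $\bu\in A$. By Fact~\ref{fact:hoeffding}, the fraction of pairs $(\bu,\bw)\in A^2$ with $|\langle\bu,\bw\rangle|>\rho$ is at most $2e^{-N\rho^2/2}/\mu$. By Cauchy--Schwarz,
\[
2\rho^k=\tau^2\le\E[h\bar g]^2\le\E[\bar g^2]=\frac1{|A|^2}\sum_{\bu,\bw\in A}\E[g_\bu g_\bw]\le\rho^k+\frac{2e^{-N\rho^2/2}}{\mu}.
\]
Thus $\mu\le\eta/2$. The same argument applies to $-h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:SQ}]
Every query can be written as $f(\bx,y)=f_0(\bx)+y\,h(\bx)$ with $|h|\le1$, and then $\E_{D_\bu}[f]-\E_{D_0}[f]=\E[hg_\bu]$. On input $D_\bu$, let the oracle answer $\E_{D_0}[f]$ if $|\E[hg_\bu]|\le\tau$, and $\E_{D_\bu}[f]$ otherwise. This oracle is valid.

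Fix the random choices of the algorithm, and run it for at most $q$ queries with the answers $\E_{D_0}[f]$. This run does not depend on $\bu$. By Lemma~\ref{lem:query}, it coincides with the run on $D_\bu$ for all but a $q\eta$ fraction of $\bu$.

We claim that its output $\widehat D$, if there is one, is within $1/(8r)$ of $D_\bu$ for at most an $\eta$ fraction of $\bu$. Fix a $\bw$ with this property (if none exists we are done), and let $h=\sgn(g_\bw)$. Every $\bu$ with the property satisfies $\E|g_\bu-g_\bw|=2\dtv(D_\bu,D_\bw)\le1/(2r)$, and so
\[
\E[hg_\bu]\ge\E|g_\bw|-\frac1{2r}\ge\frac1{2r}>\tau .
\]
Lemma~\ref{lem:query} now gives the claim. The algorithm therefore succeeds for at most a $(q+1)\eta$ fraction of $\bu$. Averaging over its random choices completes the proof.
\end{proof}

\section{SQ Lower Bound for Uniform Mixtures via Cyclic Orbits}\label{sec:orbits}

It remains to supply the directions.

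\begin{proposition}\label{prop:directions}
Let $r\ge2$, $r^{-1/10}\le\Delta<1$ and $k=\Delta^{-1/2}\log(r)/100$. For some $m=O(\log r/\log(2/\Delta))$, there is a $(\Delta/256)$-separated odd $k$-design $\bv_1,\ldots,\bv_r\in\Sph^{m-1}$ that satisfies~\eqref{eq:signal}.
\end{proposition}

We first prove Theorem~\ref{thm:design}, and then deduce the proposition by choosing parameters.

\subsection{Spherical Design Construction}\label{ssec:design}

\begin{lemma}\label{lem:count}
For every $R\ge0$, the number of $\bc\in\Z^d$ with $\|\bc\|_1\le R$ is at most $\max\{2,32R/d\}^d$.
\end{lemma}

\begin{proof}
Let $T=\max\{2,32R/d\}$ and $\lambda=8/T$. Then $\lambda R\le d/4$, and $\sum_{c\in\Z}e^{-\lambda|c|}\le1+2/\lambda\le3T/4$. Since $e^{1/4}<4/3$, the number in question is at most
\[
\sum_{\bc\in\Z^d}e^{\lambda(R-\|\bc\|_1)}\le e^{d/4}(3T/4)^d\le T^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
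{\em Moments.} An odd polynomial of degree at most $k$ on $\R^{2d}=\mathbb{C}^d$ is a complex linear combination of monomials in $z_1,\bar z_1,\ldots,z_d,\bar z_d$ of odd degree at most $k$. Take such a monomial, of degree $t$, and let $c_\nu$ be the exponent of $z_\nu$ minus that of $\bar z_\nu$. Then $\|\bc\|_1\le k$, and $\bc\ne0$ because $t$ is odd. The sum of the monomial over the points~\eqref{eq:orbit} is
\[
d^{-t/2}\sum_{j\in\Z_r}\omega^{j\langle\bc,\ba\rangle},
\]
which is zero unless $\langle\bc,\ba\rangle\equiv0\pmod r$. Choose $\nu$ with $c_\nu\ne0$. Given the other coordinates of $\ba$, this congruence has at most $\gcd(c_\nu,r)\le k$ solutions $a_\nu$, so it has probability at most $k/r$. By Lemma~\ref{lem:count} and a union bound over $\bc$, the design property fails with probability at most $(32k/d)^d\cdot k/r\le1/2$.

\medskip\noindent
{\em Separation.} Put $\sigma=r^{-1/d}/32$. Let $\ell\in\Z_r$ be nonzero, of additive order $s$. Since $r$ is odd, $s$ is odd and $s\ge3$. The numbers $\omega^{\ell a_\nu}$ are independent uniform $s$-th roots of unity. Write them as $e^{2\pi\mathrm{i}b_\nu/s}$ with integers $|b_\nu|<s/2$, so that $\bb$ is uniform on a set of $s^d$ integer vectors. Call $\ell$ {\em bad} if $\|\bb\|_1\le\sigma sd/2$. By Lemma~\ref{lem:count},
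\[
\pr[\ell\text{ is bad}]\le\max\{2/s,16\sigma\}^d\le(2/s)^d+2^{-d}/r .
\]
At most $s$ elements of $\Z_r$ have order $s$. As $d\ge10$, the probability that some $\ell$ is bad is at most
\[
2^{-d}+\sum_{s\ge3}s(2/s)^d\le2^{-10}+8(2/3)^7\sum_{s\ge3}s^{-2}\le2^{-10}+\frac14 .
\]

Suppose that no $\ell$ is bad. Given $i\ne j$ in $\Z_r$, take $\ell=2(i-j)$, which is nonzero because $r$ is odd. Complex numbers $z,w$ of modulus one satisfy $2|z\pm w|\ge|z^2-w^2|$. Hence, for either sign,
\[
|\omega^{ia_\nu}\pm\omega^{ja_\nu}|\ge\tfrac12|\omega^{\ell a_\nu}-1|=|\sin(\pi b_\nu/s)|\ge2|b_\nu|/s ,
\]
and therefore $\|\bv_i\pm\bv_j\|_2\ge2\|\bb\|_2/(s\sqrt d)\ge2\|\bb\|_1/(sd)>\sigma$.

The two failure probabilities add up to less than $4/5$, which proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:main}

\begin{proof}[Proof of Proposition~\ref{prop:directions}]
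If $r<8^{10}$, then $k\le r^{1/20}\log(r)/100<1$ and the design condition is vacuous. In this case we take the standard basis of $\R^r$, whose dimension is bounded by a constant.

Otherwise, let $\delta=\min\{\Delta,1/8\}\ge r^{-1/10}$, and set
\[
d=\left\lceil\frac{\log r}{\log(1/\delta)}\right\rceil\ge10,\qquad k'=\frac{d\,\delta^{-2/3}}{32}\ge\frac d8 .
\]
The inequality $\log(1/\delta)\le3\delta^{-1/6}$ gives $k'\ge k$. Since $\delta^{-(d-1)}\le r\le\delta^{-d}$,
\[
2k'(32k'/d)^d=\frac d{16}\,\delta^{(d-5)/3}\,\delta^{-(d-1)}\le\frac d{16}\,2^{5-d}\,r\le\frac r4 .
\]
So for every odd $r'\in[r/4,r]$, Theorem~\ref{thm:design} gives an odd $k$-design of $r'$ points in $\R^{2d}$, with separation at least $r^{-1/d}/32\ge\delta/32\ge\Delta/256$. If $r$ is odd, take $r'=r$. If $r$ is even, write it as a sum of two odd numbers that differ by at most $2$, and place designs of these two sizes in orthogonal copies of $\R^{2d}$. Their union is an odd $k$-design with the same lower bound on its separation. In both cases $m\le4d$.

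It remains to check~\eqref{eq:signal}. In every case above, the vectors consist of a group of odd size and a possibly empty group orthogonal to it. The sum in~\eqref{eq:signal} splits accordingly as $G_1+G_2$, where $G_1$ and $G_2$ are independent, $G_1$ is an odd integer, and $\E[G_2]=0$. Conditioning on $G_1$ gives $\E|G_1+G_2|\ge\E|G_1|\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\log r\le K\le\Delta^{-1/2}\log r$. The vectors of Proposition~\ref{prop:directions} form an odd $k$-design for $k=K/100$, and every $D_\bu$ built from them is a uniform $r$-mixture with $(\Delta/256)$-separated directions. Since $m=O(\log r)$ and $n\ge n^\alpha K\log r$, we have $N=\lfloor n/m\rfloor=\Omega(Kn^\alpha)$. Take $\rho=n^{-\alpha/4}$. Once $n$ exceeds a constant depending on $\alpha$,
\[
\tau=\sqrt2\,n^{-\alpha K/800}\le\sqrt2\,r^{-3}<\frac1{2r}
\qquad\text{and}\qquad
\log\frac1\eta\ge\Omega(Kn^{\alpha/2})-O(K\log n)=\Omega(n^{\alpha/2}),
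\]
where we used $K\ge\log r\ge\log2$. By Proposition~\ref{prop:SQ}, the algorithm makes a query of tolerance less than $\tau=n^{-\Omega(K)}$, or it makes at least $2/(3\eta)-1=2^{n^{\Omega(1)}}$ queries.
\end{proof}

\section{Conclusion}\label{sec:con}

The SQ hardness of uniform mixtures of linear classifiers follows from one or two random cyclic orbits and the arcsine formula. The argument bypasses the perturbation theorem for random points in~\cite{DKS23}, which is a separate result and is not reproved here. Two questions remain: whether suitable frequencies $\ba$ can be written down explicitly, and where the true exponent lies between $\Delta^{-1/2}\log r$ and the upper bound $\Delta^{-2}\log r$ of~\cite{CDV22}.

\begin{thebibliography}{BFJKMR94}

\bibitem[AR94]{AR94}
N.~Alon and Y.~Roichman.
Random Cayley graphs and expanders.
{\em Random Structures \& Algorithms}, 5:271--284, 1994.

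\bibitem[Baj98]{Baj98}
B.~Bajnok.
Constructions of spherical 3-designs.
{\em Graphs and Combinatorics}, 14:97--107, 1998. arXiv:2404.15544.

\bibitem[Baj00]{Baj00}
B.~Bajnok.
Spherical designs and generalized sum-free sets in abelian groups.
{\em Designs, Codes and Cryptography}, 21:11--18, 2000. arXiv:1512.02991.

\bibitem[BE76]{BE76}
E.~Biglieri and M.~Elia.
Cyclic-group codes for the Gaussian channel.
{\em IEEE Transactions on Information Theory}, 22:624--629, 1976.

\bibitem[BFJKMR94]{BFJKMR94}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich.
Weakly learning DNF and characterizing statistical query learning using Fourier analysis.
In {\em STOC}, 1994.

\bibitem[BRV13]{BRV13}
A.~Bondarenko, D.~Radchenko, and M.~Viazovska.
Optimal asymptotic bounds for spherical designs.
{\em Annals of Mathematics}, 178:443--452, 2013.

\bibitem[BRV15]{BRV15}
A.~Bondarenko, D.~Radchenko, and M.~Viazovska.
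Well-separated spherical designs.
{\em Constructive Approximation}, 41:93--112, 2015.

\bibitem[CDV22]{CDV22}
A.~Chen, A.~De, and A.~Vijayaraghavan.
Algorithms for learning a mixture of linear classifiers.
In {\em ALT}, PMLR 167:205--226, 2022.

\bibitem[DGLPS25]{DGLPS25}
J.~Dick, T.~Goda, G.~Larcher, F.~Pillichshammer, and K.~Suzuki.
On the quasi-uniformity properties of quasi-Monte Carlo point sets and sequences -- Part I: Lattices and Kronecker sequences.
arXiv:2502.06202, 2025.

\bibitem[DGS77]{DGS77}
P.~Delsarte, J.-M.~Goethals, and J.~J.~Seidel.
Spherical codes and designs.
{\em Geometriae Dedicata}, 6:363--388, 1977.

\bibitem[DKKZ20]{DKKZ20}
I.~Diakonikolas, D.~M.~Kane, V.~Kontonis, and N.~Zarifis.
Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks.
In {\em COLT}, 2020. arXiv:2006.12476.

\bibitem[DKPZ21]{DKPZ21}
I.~Diakonikolas, D.~M.~Kane, T.~Pittas, and N.~Zarifis.
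The optimality of polynomial regression for agnostic learning under Gaussian marginals.
In {\em COLT}, 2021. arXiv:2102.04401.

\bibitem[DKS17]{DKS17}
I.~Diakonikolas, D.~M.~Kane, and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
In {\em FOCS}, 2017.

\bibitem[DKS23]{DKS23}
I.~Diakonikolas, D.~M.~Kane, and Y.~Sun.
SQ lower bounds for learning mixtures of linear classifiers.
In {\em NeurIPS}, 2023. arXiv:2310.11876.

\bibitem[DL01]{DL01}
L.~Devroye and G.~Lugosi.
{\em Combinatorial Methods in Density Estimation}.
Springer, 2001.

\bibitem[FGRVX17]{FGRVX17}
V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao.
Statistical algorithms and a lower bound for detecting planted cliques.
{\em Journal of the ACM}, 64(2), 2017.

\bibitem[Kea98]{Kea98}
M.~Kearns.
Efficient noise-tolerant learning from statistical queries.
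{\em Journal of the ACM}, 45(6):983--1006, 1998.

\bibitem[Kor59]{Kor59}
N.~M.~Korobov.
The approximate computation of multiple integrals.
{\em Doklady Akademii Nauk SSSR}, 124:1207--1210, 1959.

\bibitem[SIM14]{SIM14}
Y.~Sun, S.~Ioannidis, and A.~Montanari.
Learning mixtures of linear classifiers.
In {\em ICML}, 2014.

\end{thebibliography}

\appendix

\section*{Appendix}

\section{Omitted Proofs from Remark~\ref{rem:dimension}}

\subsection{An Assumption on the Dimension Is Necessary}\label{app:necessary}

\begin{claim}
Uniform $r$-mixtures on $\R^n$ can be learned within error $\eps$ using $\poly(n,r,1/\eps)$ queries of tolerance $(nr/\eps)^{-O(n)}$.
\end{claim}

\begin{proof}
Rounding the directions to a net gives an $(\eps/10)$-cover of the class in total variation distance, of size $(O(1/\eps))^{nr}$. By minimum distance estimation~\cite{DL01}, $S=\poly(n,r,1/\eps)$ samples then suffice to learn with probability $9/10$. We simulate each sample with one query.

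Let $g(\bx)=\E[y\mid\bx]$. Draw $\bx\sim\cN_n$, and let $C$ be the cone of nonzero vectors within angle $\theta$ of $\bx$. Its Gaussian measure $\mu$ is known and is at least $(\Omega(\theta))^n$. With probability $1-O(r\theta\sqrt n)$, none of the $r$ hyperplanes meets $C$, and so $g$ is constant on $C$. The query given by the label times the indicator of $C$ then has expectation $\mu g(\bx)$. The possible values of $g$ are $2/r$ apart, so tolerance $\mu/(2r)$ reveals $g(\bx)$, and we can draw the label ourselves. If $\theta$ is a small constant times $1/(Sr\sqrt n)$, all $S$ simulations are correct with probability $9/10$.
\end{proof}

Now take $r=\lceil n^{\log n}\rceil$, $\Delta=r^{-1/10}$ and $\eps=\Theta(\Delta/r)$. The claim gives a learner with $n^{O(\log n)}$ queries of tolerance $n^{-O(n\log n)}$, whereas every fixed positive power of $1/\Delta$ is superpolynomial in $n$. Thus the lower bound cannot hold for unrestricted $n$.

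\subsection{Compatibility with the Generic Lower Bound}\label{app:generic}

The generic bound of~\cite{DKPZ21}, as quoted in~\cite[Proposition~3.2]{DKS23}, asks for a function $g:\R^m\to[-1,1]$ that is orthogonal to low-degree polynomials under $\cN_m$.

\begin{claim}
If $\bv_1,\ldots,\bv_r\in\Sph^{m-1}$ is an odd $k$-design, then $g(\bz)=\frac1r\sum_j\sgn\langle\bv_j,\bz\rangle$ satisfies $\E_{\bz\sim\cN_m}[g(\bz)p(\bz)]=0$ for every polynomial $p$ of degree at most $k$.
\end{claim}

\begin{proof}
It suffices to treat $p(\bz)=\langle\bw,\bz\rangle^t$ with $\bw$ a unit vector and $t\le k$, since these span the polynomials in question. With $s=\langle\bv_j,\bw\rangle$, the $j$-th classifier contributes $\frac1r\E[\sgn(X)(sX+\sqrt{1-s^2}\,Y)^t]$, where $X,Y$ are independent standard Gaussians. Only the terms that are odd in $X$ and even in $Y$ survive. The contribution is therefore an odd polynomial in $s$ of degree at most $t$, and its sum over $j$ is zero.
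\end{proof}

The dimension in Proposition~\ref{prop:directions} is at most a constant times the dimension used in~\cite{DKS23}, and~\eqref{eq:signal} puts the mixture at distance at least $1/(2r)$ from $D_0$. Our directions can therefore replace those of~\cite{DKS23} in the original reduction.

\end{document}
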